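# Targeting the Highly Adaptive Lasso: The Cost to the Parameters That Are Not Targeted

Claude

*Autonomous unpublished manuscript*

## Abstract

The targeted highly adaptive lasso (T-HAL-MLE) minimizes an empirical risk over a sectional variation ball, subject to the efficient influence curve equation of a target parameter. It was proposed in order to combine the bias reduction of a TMLE with the efficiency of the undersmoothed HAL-MLE for other parameters. We ask what the constraint does to those other parameters, and we answer this for squared error loss.

In any dimension, if the target has a square integrable influence curve, the bias removed from the target reappears in every correlated parameter, multiplied by a regression coefficient. The T-HAL-MLE therefore preserves efficiency for the other parameters if and only if the HAL-MLE was already efficient for the target. Even in a completely randomized trial, the transferred bias can be almost as large as $n^{-1/3}$.

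We then consider weak positivity, with propensity score $(1-w)^\beta$. The T-HAL-MLE preserves efficiency at every regression function exactly when $\beta\le 1/3$ or $\beta\ge3$. For $1<\beta<2$ it loses root-$n$ consistency for the correlated parameters at every smooth regression function, including some at which both the HAL-MLE and the TMLE are efficient for them. In this example, targeting on only the $n^{1/3}$ treated units of smallest propensity removes the damage.

**Key words:** Efficient influence curve, highly adaptive lasso, Lagrange multiplier, plug-in estimator, positivity, sectional variation norm, targeted minimum loss estimation, taut string, undersmoothing.

## 1 Introduction

The highly adaptive lasso minimum loss estimator (HAL-MLE) minimizes an empirical risk under a bound on the sectional variation norm (Benkeser and van der Laan, 2016; van der Laan, 2017). When the bound is generous enough, a single fit gives efficient plug-in estimators of many smooth parameters (van der Laan et al., 2019; Qiu et al., 2021). A targeted minimum loss estimator (TMLE) instead updates an initial fit until it solves the efficient influence curve equation of one chosen parameter (van der Laan and Rubin, 2006).

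Van der Laan (2019) proposed to obtain both benefits by imposing that equation as a constraint in the lasso. His theorem on the untargeted parameters assumes that a Lagrange penalty term is negligible, and a heuristic appendix suggests that this holds in general. We ask whether it can hold when the constraint has a bias to remove, and how much the other parameters suffer if it does not.

Theorem 1 shows that, for a target with a finite efficiency bound, it cannot. To first order the constrained fit moves exactly as the TMLE does, and it takes every correlated parameter with it. The theorems of van der Laan (2019) are not contradicted. However, his assumption on the penalty term is equivalent to efficiency of the untargeted HAL-MLE for the target.

Theorems 2 and 3 show that the damage occurs at fixed data distributions, and they give its size. When the efficiency bound is infinite, the analogy with the TMLE breaks down. The TMLE absorbs the noise of the largest weights by moving a few fitted values. The variation bound makes such a move expensive, so the T-HAL-MLE shifts more of the correction into the region where the data are informative. It can then be worse for the other parameters than either of the estimators it combines.

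The closest earlier discussion is in van der Laan and Rose (2021, Section 1.7.2), who point out that a TMLE update may undo score equations solved by the HAL-MLE. Pimentel et al. (2025) construct a score-preserving TMLE and study its small sample benefits. We show that the loss can be of first order, characterize when it is, and show that targeting inside the lasso does not prevent it. Cai et al. (2024) study the same constraint for other model classes, including under limited overlap. Their theory concerns the target, as does the work on heavy-tailed weights by Khan and Tamer (2010), Ma and Wang (2020) and Dorn (2025). Bickel and Ritov (2003) proved that a rate-optimal fit cannot serve all bounded linear functionals uniformly. The parameters that fail here are of a different kind: the HAL-MLE estimates them efficiently until the constraint is added.

Section 2 sets up the problem. Section 3 proves the transfer of bias, and Section 4 shows how large it can be in a randomized trial. Section 5 treats weak positivity, and Section 6 gives a harmless targeting step for that case. Section 7 discusses the scope of the results. The proofs of the lemmas are in the Appendix.

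## 2 Defining the estimation problem and the estimators

### 2.1 Regression function, target and ordinary parameters

We observe $n$ independent copies of $O=(W,A,AY)\sim P_0$, with $W\in[0,1]^d$, $A\in\{0,1\}$ and $Y$ bounded. Let $Q_0(W)=E_0(Y\mid A=1,W)$, $g_0(W)=P_0(A=1\mid W)$ and $\xi=Y-Q_0(W)$. The case $A\equiv1$ is ordinary regression. Write
$$\langle f,f'\rangle_n=P_nAff',\qquad \langle f,f'\rangle_0=P_0Aff',$$
with corresponding norms $\|\cdot\|_n$ and $\|\cdot\|_0$.

Let $\phi_u(w)=I(w\ge u)$. For a finite signed measure $\mu$ on $[0,1]^d$, the sectional variation norm $\|Q\|_v$ of $Q=\int\phi_u\,d\mu(u)$ is the total variation of $\mu$. With $\|f\|_*=\max_u|\langle f,\phi_u\rangle_n|$, we have
$$|\langle f,Q\rangle_n|\le\|f\|_*\|Q\|_v.\tag{1}$$
The bound $C_n$ may depend on the data. Throughout, we assume that for constants $c_0>0$ and $C^u<\infty$,
$$\|Q_0\|_v+c_0\le C_n\le C^u\tag{2}$$
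with probability tending to 1. Any fixed $C>\|Q_0\|_v$ qualifies.

The **target** is $\Psi(Q)=\langle h,Q\rangle_0$ for a known, possibly vector valued, function $h$. Its efficient influence curve is $Ah(Y-Q)$. The treatment specific mean has $h=1/g_0$. As in van der Laan (2019), we treat the average over $W$ as given.

We call $\tilde\Psi$ an **ordinary parameter** if, for some $\tilde h$ with $\|\tilde h\|_v<\infty$,
$$\tilde\Psi(Q)-\tilde\Psi(Q_0)=\langle\tilde h,Q-Q_0\rangle_0+O(\|Q-Q_0\|_0^2)$$
uniformly on variation balls. A fit $\hat Q$ is **efficient** for $\tilde\Psi$ if $\tilde\Psi(\hat Q)-\tilde\Psi(Q_0)=\langle\tilde h,\xi\rangle_n+o_P(n^{-1/2})$, and likewise for $\Psi$.

### 2.2 The T-HAL-MLE as a HAL-MLE with a shifted outcome

Define
$$Q_{n,\eta}=\arg\min_{\|Q\|_v\le C_n}\|Y+\eta^\top h-Q\|_n^2.\tag{3}$$
The fitted values at the treated observations form the projection onto a polytope, so they are unique. Our results hold for any minimizer. Let
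$$r_\eta=Y+\eta^\top h-Q_{n,\eta},\qquad\Lambda(\eta)=\|r_\eta\|_*,\qquad S_n(\eta)=\langle h,Y-Q_{n,\eta}\rangle_n.$$
The HAL-MLE is $Q_n=Q_{n,0}$, and $B_n=S_n(0)$ is its unsolved score. The TMLE is $Q_n+\epsilon_n^\top h$, where $\epsilon_n=\langle h,h^\top\rangle_n^{-1}B_n$.

By the multiplier rule for polyhedral constraints, the minimizer of $\|Y-Q\|_n^2$ over the ball subject to $\langle h,Y-Q\rangle_n=0$ equals $Q_{n,\eta}$ for some $\eta$. (Cai et al., 2024, use this outcome shift for linear regression.) The same is true if the constraint is imposed up to a tolerance. It is also true if the constraint is replaced by a penalty $\lambda|\langle h,Y-Q\rangle_n|^2$, in which case $\eta=\lambda S_n(\eta)$. The following definition thus covers all three versions in van der Laan (2019).

**Definition of the T-HAL-MLE:** $Q_n^*=Q_{n,\eta_n}$, where $\eta_n$ is any random vector with $S_n(\eta_n)=o_P(n^{-1/2})$.

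The projection satisfies $\langle r_\eta,Q-Q_{n,\eta}\rangle_n\le0$ for all $Q$ in the ball. Therefore
$$\langle r_\eta,Q_{n,\eta}\rangle_n=C_n\Lambda(\eta),\tag{4}$$
$$\|Q_{n,\eta}-Q_{n,\eta'}\|_n^2\le(\eta-\eta')^\top\langle h,Q_{n,\eta}-Q_{n,\eta'}\rangle_n.\tag{5}$$
For scalar $h$, (5) shows that $S_n$ is continuous and nonincreasing. With $e=Q_{n,\eta}-Q_0$, relations (1), (2) and (4) give $\langle r_\eta,e\rangle_n\ge c_0\Lambda(\eta)$, that is,
$$c_0\Lambda(\eta)+\|e\|_n^2\le\langle\xi,e\rangle_n+\eta^\top\langle h,e\rangle_n.\tag{6}$$

Let $\rho_n=n^{-(d+1)/(2d+1)}$. Note that $\rho_n=o(n^{-1/2})$, and that $\rho_n=n^{-2/3}$ if $d=1$. We use the following standard bounds.

**Lemma 1** *Fix $C<\infty$.*

*(a) $\sup_{\|f\|_v\le C}\{|\langle\xi,f\rangle_n|-\frac14\|f\|_n^2\}=O_P(\rho_n)$. This holds conditionally on the $(W_i,A_i)$, uniformly in their values.*

*(b) $\sup_{\|f\|_v\le C}\{\|f\|_0^2-2\|f\|_n^2\}=O_P(\rho_n)$.*

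*(c) If $\|f\|_0<\infty$, $\|e_n\|_v\le C$ and $\|e_n\|_n=o_P(1)$, then $\langle f,e_n\rangle_n-\langle f,e_n\rangle_0=o_P(n^{-1/2})$.*

*(d) For nonrandom $f_n$, $\sup_u|\langle f_n,\phi_u\rangle_n-\langle f_n,\phi_u\rangle_0|=O_P(\|f_n\|_0n^{-1/2})$.*

Suppose that $\hat Q$ has bounded variation norm and $\|\hat Q-Q_0\|_n^2=O_P(\rho_n)$. By (b) and (c), every ordinary parameter satisfies
$$\tilde\Psi(\hat Q)-\tilde\Psi(Q_0)=\langle\tilde h,\xi\rangle_n-\langle\tilde h,Y-\hat Q\rangle_n+o_P(n^{-1/2}).\tag{7}$$
The same holds for $\Psi$ if $\|h\|_0<\infty$. If moreover $\hat Q=Q_{n,\eta}$ for a possibly random $\eta$ with $\Lambda(\eta)=O_P(\rho_n)$, then (1) gives
$$\tilde\Psi(\hat Q)-\tilde\Psi(Q_0)=\langle\tilde h,\xi\rangle_n+\eta^\top\langle h,\tilde h\rangle_n+o_P(n^{-1/2}).\tag{8}$$

At $\eta=0$, (6) and Lemma 1(a) give $\Lambda(0)+\|Q_n-Q_0\|_n^2=O_P(\rho_n)$. Thus (2) implies the usual undersmoothing criterion, and **the HAL-MLE is efficient for every ordinary parameter**.

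### 2.3 An example: one uniform covariate

In our running example $d=1$ and $W$ is uniform. The error $\xi$ is independent of $(W,A)$, bounded, symmetric and not identically zero.

In this example we write all functions in terms of $T=1-W$. The basis functions are then $I_t=I(T\le t)$. Let $T_{(1)}<\dots<T_{(N)}$ be the treated values, $q_i=Q_{n,\eta}(T_{(i)})$ and $R_i=\langle r_\eta,I_{T_{(i)}}\rangle_n$. Summation by parts in (4) gives
$$\sum_{i<N}(q_i-q_{i+1})R_i+q_NR_N=C_n\Lambda(\eta).$$
Since $|R_i|\le\Lambda(\eta)$ and $\sum_{i<N}|q_i-q_{i+1}|+|q_N|\le C_n$, it follows that
$$q_i>q_{i+1}\Rightarrow R_i=\Lambda(\eta),\qquad q_i<q_{i+1}\Rightarrow R_i=-\Lambda(\eta).\tag{9}$$
This is the taut string description of total variation regression (Mammen and van de Geer, 1997; Davies and Kovac, 2001). Under (2), the multiplier $\Lambda$ cannot be of smaller order than $\rho_n$.

**Lemma 2** *In the example, suppose that on $[1/2,1]$ the function $g_0$ is bounded away from zero and $h$ has bounded variation. Then, for some $c>0$, $\inf_{|\eta|\le1}\Lambda(\eta)\ge c\rho_n$ with probability tending to 1.*

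## 3 Transfer of bias from the target to other parameters

The following theorem allows any dimension and any distribution of $W$.

**Theorem 1**

**Assumptions:** *The components of $h$ have finite $\|\cdot\|_0$-norm, and $\Sigma=\langle h,h^\top\rangle_0$ is invertible.*

**Conclusion:** *With probability tending to 1, $S_n(\eta)=0$ has a solution. Every T-HAL-MLE satisfies $\|Q_n^*-Q_0\|_0^2=O_P(\rho_n)$ and is efficient for $\Psi$. It agrees with the TMLE to first order:*
$$|\eta_n-\epsilon_n|+\|Q_n^*-(Q_n+\epsilon_n^\top h)\|_n=o_P(|B_n|+n^{-1/2}).$$
*Moreover, for every ordinary parameter,*
$$\begin{aligned}\Psi(Q_n)-\Psi(Q_0)&=\langle h,\xi\rangle_n-B_n+o_P(n^{-1/2}),\\ \tilde\Psi(Q_n^*)-\tilde\Psi(Q_0)&=\langle\tilde h,\xi\rangle_n+\langle\tilde h,h^\top\rangle_0\Sigma^{-1}B_n+o_P(|B_n|+n^{-1/2}).\end{aligned}\tag{10}$$

**Proof:** Polynomials have finite variation norm and are dense for $\|\cdot\|_0$. Given $\gamma>0$, we can therefore choose a vector $\varphi$ of polynomials and $V_\gamma<\infty$ such that, with probability tending to 1,
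$$\|a^\top(h-\varphi)\|_n\le\gamma|a|,\qquad\|a^\top\varphi\|_v\le V_\gamma|a|\qquad\text{for all }a.$$
For small $\gamma$, the inverse of $\langle h,\varphi^\top\rangle_n$ is $O_P(1)$. Take $a=\langle h,\varphi^\top\rangle_n^{-1}\langle h,\xi\rangle_n=O_P(n^{-1/2})$. Then $Q_0+a^\top\varphi$ solves the score equation, and by (2) it lies in the ball with probability tending to 1. This proves existence.

Let $e=Q_n^*-Q_0$. Taking the inner product of $\eta_n^\top h=r_{\eta_n}+e-\xi$ with $\varphi$ gives
$$|\eta_n|\le O_P(1)\{\Lambda(\eta_n)+\|e\|_n+n^{-1/2}\}.$$
Also, $\langle h,e\rangle_n=\langle h,\xi\rangle_n-S_n(\eta_n)=O_P(n^{-1/2})$. Hence (6) and Lemma 1(a) yield
$$c_0\Lambda(\eta_n)+\tfrac34\|e\|_n^2\le O_P(\rho_n)+O_P(n^{-1/2})\{\Lambda(\eta_n)+\|e\|_n+n^{-1/2}\}.$$
Thus $\Lambda(\eta_n)+\|e\|_n^2=O_P(\rho_n)$. The rate follows from Lemma 1(b). Efficiency for $\Psi$ and the first line of (10) follow from (7).

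Now put $\Delta=Q_n^*-Q_n$ and $D=\eta_n^\top h-\Delta$. Since $D=r_{\eta_n}-r_0$, we have $\|D\|_*=O_P(\rho_n)$. By (5), $\langle\Delta,D\rangle_n\ge0$. Splitting $h$ into $h-\varphi$ and $\varphi$ gives
$$\|D\|_n^2\le\langle\eta_n^\top h,D\rangle_n\le\gamma|\eta_n|\,\|D\|_n+V_\gamma|\eta_n|\,\|D\|_*.$$
This implies $\|D\|_n\le\gamma|\eta_n|+V_\gamma\|D\|_*/\gamma$. Since $\gamma$ is arbitrary and $\rho_n=o(n^{-1/2})$, we obtain $\|D\|_n=o_P(|\eta_n|+n^{-1/2})$. Consequently,
$$B_n-S_n(\eta_n)=\langle h,\Delta\rangle_n=\langle h,h^\top\rangle_n\eta_n+o_P(|\eta_n|+n^{-1/2}).$$
Hence $\eta_n=\epsilon_n+o_P(|B_n|+n^{-1/2})$, which gives the comparison with the TMLE. Substituting in (8) gives the second line of (10). □

**Corollary 1** *Under the assumptions of Theorem 1, the following are equivalent:*

1. *The T-HAL-MLE is efficient for every ordinary parameter.*
2. *$\eta_n=o_P(n^{-1/2})$.*
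3. *The untargeted HAL-MLE is efficient for $\Psi$.*

*For scalar $h$, they are also equivalent to efficiency of the T-HAL-MLE for any one ordinary parameter with $\langle\tilde h,h\rangle_0\ne0$.*

**Proof:** By Theorem 1, each statement is equivalent to $B_n=o_P(n^{-1/2})$. To deduce this from the first, apply (10) to the components of $\varphi$. □

The assumption $\lambda_n|S_n(\eta_n)|=o_P(n^{-1/2})$ in Theorem 3 of van der Laan (2019) is statement 2. In particular, the penalty weight $\lambda_n$ can be bounded in probability only if targeting was unnecessary. Targeting is always unnecessary if $h$ has finite variation norm, since $\Psi$ is then ordinary.

## 4 Size of the transferred bias in a randomized trial

For $d=1$, the rate in Theorem 1 limits the error of an ordinary parameter to $O_P(n^{-1/3})$. This bound cannot be improved, even with a constant propensity score and a bounded influence curve.

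**Theorem 2**

**Assumptions:** *Consider the example with $g_0=1/2$. Let $\tilde\Psi(Q)=\int_0^1Q$ be the treatment specific mean, and let $\zeta_n\to0$.*

**Conclusion:** *There are a density $\pi$ with values in $[1/2,3/2]$, a function $Q_0$ with $\|Q_0\|_v\le4$, and a subsequence of sample sizes along which the T-HAL-MLE targeted at $\Psi(Q)=\int\pi Q$ satisfies*
$$P\{\tilde\Psi(Q_n^*)-\tilde\Psi(Q_0)\ge\zeta_nn^{-1/3}\}\to1.$$

**Proof:** Let $t_j=16^{-j}$. Choose integers $k_1\ge2$ and $k_{j+1}\ge k_j^4$ such that $n_j=k_j^3$ satisfies $\zeta_{n_j}\le64^{-j}$. Let $\psi_j$ alternate between $1$ and $-1$ on $2k_j$ equal subintervals of $(t_j/2,t_j]$, and vanish elsewhere. Then $\|\psi_j\|_v=4k_j$ and $\sup_t|\langle\psi_j,I_t\rangle_0|\le t_j/k_j$. Set
$$h=2\pi=2+\sum_j\psi_j,\qquad Q_0=\sum_j2^{-j}k_j^{-1}\psi_j.$$
From now on $n=n_j$, so that $\rho_n=k_j^{-2}$ and $n^{-1/2}=o(32^{-j}/k_j)$.

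We first show that the HAL-MLE flattens the $j$th oscillation. Among the treated points in $(t_j,2t_j]$, let $T_{(m)}$ minimize $|q_m|$. Since $Q_0$ vanishes on this interval and $\|Q_n-Q_0\|_n=O_P(n^{-1/3})$, we have $q_m=O_P(n^{-1/3}t_j^{-1/2})=o_P(t_j^{1/3})$. Define
$$f=\sum_{i<m}(q_i-q_{i+1})I_{T_{(i)}}+q_mI_{T_{(m)}}.$$
This function agrees with $Q_nI_{T_{(m)}}$ at the treated points, and $\|f\|_v\le C^u$. By (9),
$$\Lambda(0)(\|f\|_v-2|q_m|)\le\langle r_0,f\rangle_n=\langle Q_0,f\rangle_n+\langle\xi,f\rangle_n-\|f\|_n^2.$$

Lemma 1(d), applied to $Q_0I_{2t_j}$, gives
$$\sup_{t\le2t_j}|\langle Q_0,I_t\rangle_n|\le2^{-j}k_j^{-2}+O_P(k_j^{-1}n^{-1/2})=o_P(\rho_n).$$
So $\langle Q_0,f\rangle_n=o_P(\rho_n)\|f\|_v$. Next apply Lemma 1(a) to the $n'=O_P(nt_j)$ observations with $T\le2t_j$. This gives
$$\langle\xi,f\rangle_n-\|f\|_n^2\le(n'/n)\,O_P(n'^{-2/3})=O_P(t_j^{1/3}\rho_n).$$
By Lemma 2 we conclude that $\|f\|_v=O_P(t_j^{1/3})=o_P(2^{-j})$.

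We now split $B_n=\langle h,r_0\rangle_n$ into three parts.

- By (1), $\langle2+\sum_{i<j}\psi_i,r_0\rangle_n=O_P(\rho_nk_{j-1})=o_P(n^{-1/2})$.
- For $\psi=\sum_{i>j}\psi_i$, Lemma 1(d) gives $\|\psi\|_*=O_P(n^{-1/2})$. Hence $\langle\psi,r_0\rangle_n=\langle\psi,\xi\rangle_n-\langle\psi,Q_n-Q_0\rangle_n=O_P(n^{-1/2})$.
- For $\psi_j$, we have $\langle\psi_j,\xi\rangle_n=O_P(n^{-1/2})$ and $\langle\psi_j,Q_0\rangle_n=32^{-j}k_j^{-1}\{1/4+o_P(1)\}$. Also, $|\langle\psi_j,Q_n\rangle_n|=|\langle\psi_j,f\rangle_n|\le\|f\|_v\{t_j/k_j+O_P(n^{-1/2})\}=o_P(32^{-j}/k_j)$.

Thus $B_n=32^{-j}n^{-1/3}\{1/4+o_P(1)\}$. Here $\tilde h=2$ and $\langle\tilde h,h\rangle_0=2$, so (10) completes the proof. □

## 5 The T-HAL-MLE under weak positivity

### 5.1 Results

In the example, now let $g_0=T^\beta$ with $\beta>0$, and target the treatment specific mean $\Psi(Q)=\int_0^1Q$. Thus $h=T^{-\beta}$, and the weight $Ah$ has tail index $1+1/\beta$. The efficiency bound is finite if and only if $\beta<1$.

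An ordinary parameter has $\langle h,\tilde h\rangle_0=\int\tilde h$, and we call it **correlated** if this integral is nonzero. One such parameter is the mean outcome among the treated. Another is the treatment specific mean in the subgroup $T>1/2$, where positivity is strong.

Define
$$\nu_n=\begin{cases}n^{-1/2},&\beta<1,\\(\log n/n)^{1/2},&\beta=1,\\n^{-1/(1+\beta)},&\beta>1,\end{cases}\qquad\qquad s_\beta=\begin{cases}3\beta-1,&\beta\le1,\\[2pt] \dfrac{1+\beta}{2\beta-1},&\beta\ge1.\end{cases}$$
Let $\omega(t)=Q_0(0+)-Q_0(t)$, which describes $Q_0$ near the point where positivity fails. We write $U_n\asymp_Pa_n$ if both $U_n/a_n$ and $a_n/U_n$ are $O_P(1)$.

**Theorem 3**

**Assumptions:** *Consider the example with $g_0=T^\beta$ and $h=1/g_0$.*

**Conclusion:** *With probability tending to 1, $S_n(\eta)=0$ has a solution. Every T-HAL-MLE satisfies $\|Q_n^*-Q_0\|_0=O_P(n^{-1/3})$ and $\Psi(Q_n^*)-\Psi(Q_0)=O_P(\nu_n)$. For every ordinary parameter,*
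$$\tilde\Psi(Q_n^*)-\tilde\Psi(Q_0)=\langle\tilde h,\xi\rangle_n+\eta_n\Big\{\int\tilde h+o_P(1)\Big\}+o_P(n^{-1/2}).\tag{11}$$
*The multiplier $\eta_n$ behaves as follows.*

*(a) For every $Q_0$,*
$$\eta_n=o_P\Big(n^{-1/2}+n^{-\frac23\frac{\max(1,\beta)}{1+\beta}}\Big).$$

*(b) If $\omega(t)\sim\theta t^s$ as $t\downarrow0$, with $\theta\ne0$ and $0<s<s_\beta$, then*
$$|\eta_n|\asymp_Pn^{-\frac23\frac{s+\max(1,\beta)}{1+s+\beta}},$$
*with an extra factor $1/\log n$ if $\beta=1$. The HAL-MLE has $|\Psi(Q_n)-\Psi(Q_0)|\asymp_Pn^{-\frac23\frac{1+s}{1+s+\beta}}$, which is of larger order than $\nu_n$.*

*(c) If $\beta>1$ and $\omega(t)=o(t^{s_\beta})$, then*
$$|\eta_n|\asymp_Pn^{-\frac{2\beta^2+1}{3\beta(1+\beta)}},\qquad\text{whereas}\qquad\epsilon_n=O_P\big(n^{-\beta/(1+\beta)}\big).$$

The T-HAL-MLE serves its target well. For $\beta<1$ it is efficient, by Theorem 1. For $\beta>1$, no estimator has error $o_P(\nu_n)$ uniformly over the ball. Indeed, $Q_0$ and $Q_0+c_0I_{\gamma\nu_n}$ generate the same data with probability at least $1-\gamma^{1+\beta}$, while their targets differ by $c_0\gamma\nu_n$. The next corollary gives the cost to the other parameters.

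**Corollary 2** *The T-HAL-MLE is efficient for all ordinary parameters at every $Q_0$ if and only if $\beta\le1/3$ or $\beta\ge3$. In each of the following cases, $\sqrt n\,|\tilde\Psi(Q_n^*)-\tilde\Psi(Q_0)|\to_P\infty$ for every correlated ordinary parameter:*

1. *$1/3<\beta<3$ and $Q_0=1-T^s$, with $0<s<\min(s_\beta,3-\beta)$.*
2. *$2/3<\beta<2$ and $Q_0=W$.*
3. *$1<\beta<2$ and $Q_0$ is any twice continuously differentiable function on $[0,1]$.*

*If $Q_0$ is constant in the third case, the HAL-MLE and the TMLE are both efficient for every linear ordinary parameter.*

**Proof:** The exponent in (a) is at least $1/2$ when $\beta\le1/3$ or $\beta\ge3$, and (11) then gives efficiency. The exponent in (b) is below $1/2$ when $s<\min(s_\beta,3-\beta)$. This gives the first case, and $s=1$ gives the second.

For $1<\beta<2$ we have $1<s_\beta<2$. If $Q_0'(0)\ne0$, use (b) with $s=1$. Otherwise $\omega(t)=O(t^2)$ and (c) applies. Its exponent is below $1/2$ exactly when $(\beta-1)(\beta-2)<0$. Finally, the TMLE changes a linear parameter by $\epsilon_n\int\tilde h$, which is $o_P(n^{-1/2})$ by (c). □

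### 5.2 The score as a function of the multiplier

Let $h_t=\min(h,t^{-\beta})$, so that $\|h_t\|_v=t^{-\beta}$. Let
$$L(t)=\int_0^1h_t=t^{1-\beta}+\int_t^1u^{-\beta}du,$$
and note that $L(t)\ge\max(1,t^{1-\beta})$. Define
$$\tau_n=n^{-1/(1+\beta)},\qquad\bar t_n=\rho_n^{1/(1+\beta)},\qquad\bar\eta_n=\bar t_n/L(\bar t_n).$$
Here $\tau_n$ is the scale of $T_{(1)}$, and the number of treated observations below $\bar t_n$ is of order $n^{1/3}$.

**Lemma 3** *Let $t_n\to0$ with $t_n/\tau_n\to\infty$, and put $Z_n=\langle h-h_{t_n},\xi\rangle_n$.*

*(a) Each of $\langle1,I_{t_n}\rangle_n$, $\langle h,I_{t_n}\rangle_n$ and $\langle h,h_{t_n}\rangle_n$, divided by its mean, tends to 1 in probability. The means are $t_n^{1+\beta}/(1+\beta)$, $t_n$ and $L(t_n)$.*

*(b) The quantities $\sup_t|\langle h,I_t\rangle_n-t|$, $\langle h,\xi\rangle_n$ and $Z_n$ are $O_P(\nu_n)$.*

*(c) If $\beta>1$, then $Z_n/\tau_n$ converges in distribution to a law without atoms.*

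*(d) For each $K$, $\Lambda(\eta)+\|Q_{n,\eta}-Q_0\|_n^2=O_P(\rho_n)$ uniformly over $|\eta|\le K\bar\eta_n$.*

The next lemma is the main step. Near $T=0$ the fit is asymptotically constant up to a point $\kappa t_n$, beyond which it follows $Q_0+\eta h$. The lemma computes the resulting score.

**Lemma 4**

**Assumptions:** *Let $t_n\ge\bar t_n$ with $t_n^{1+\beta}=o(n^{-1/3})$, and put $b_n=\rho_nt_n^{-\beta}$. Suppose that, for some $\theta\ge0$ and $s>0$, $t_n\omega(ut_n)/b_n\to\theta u^s$ uniformly on bounded sets of $u>0$.*

**Definitions:** *For $y\ge0$ and $\ell>0$, let $z=y(1-1/\beta)_+$. If $\theta=z=0$, put $\Gamma(y,\ell)=-y$. Otherwise let $\kappa>0$ solve*
$$\frac{\theta s\,\kappa^{1+s+\beta}}{(1+\beta)(1+s+\beta)}+\frac{z\beta\,\kappa}{1+\beta}=\ell,\tag{12}$$
*and put*
$$\Gamma(y,\ell)=\frac{\theta s}{1+s}\kappa^{1+s}-y\kappa^{-(\beta-1)_+}.$$

**Conclusion:** *For fixed $y\ge0$ and $\eta=yb_n/L(t_n)$,*
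$$S_n(\eta)=Z_n+b_n\{\Gamma(y,\Lambda(\eta)/\rho_n)+o_P(1)\}.\tag{13}$$

When $\theta=0$, we have $\Gamma(y,\ell)=-y$ for $\beta\le1$, and $\Gamma(y,\ell)=-c_\beta y^\beta\ell^{1-\beta}$ for $\beta>1$, with $c_\beta>0$. Applying the lemma to $-Y$ then extends (13) to negative $y$, with $\Gamma$ odd in $y$.

### 5.3 Proof of Theorem 3

Write $Q-Q_0=\int I_t\,d\mu(t)$. Lemma 3(b) shows that, uniformly on variation balls,
$$\Psi(Q)-\Psi(Q_0)=\langle h,Q-Q_0\rangle_n+O_P(\nu_n)=-\langle h,Y-Q\rangle_n+O_P(\nu_n).\tag{14}$$
This gives the rate for $\Psi(Q_n^*)$.

**Part (a).** Take $t_n=\bar t_n$. Then $b_n=t_n$, and Lemma 4 applies with $\theta=0$ for every $Q_0$, because $\omega(0+)=0$. We have $Z_n=o_P(b_n)$. For $\beta\ge1$ this follows from Lemma 3(b), and for $\beta<1$ from $\mathrm{Var}\,Z_n=O(t_n^{1-\beta}/n)$. Taking $y=0$ gives
$$B_n=o_P(\bar t_n).\tag{15}$$
If $\beta<1/3$, this is $o_P(n^{-1/2})$, and Theorem 1 gives existence, the rate, (11) and (a).

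If $\beta\ge1/3$, then $n^{-1/2}\le b_n$, so $S_n(\eta_n)=o_P(b_n)$. By (13) and Lemmas 2 and 3(d), for each $y>0$ both $0$ and $S_n(\eta_n)$ lie strictly between $S_n(y\bar\eta_n)$ and $S_n(-y\bar\eta_n)$ with probability tending to 1. Continuity of $S_n$ gives a root, and monotonicity gives $\eta_n=o_P(\bar\eta_n)$. Since $\bar\eta_n\le\bar t_n^{\max(1,\beta)}$, this proves (a). Lemmas 3(d) and 1(b) now give the rate for $Q_n^*$, and (8) gives (11).

In the two remaining parts, $t_n/\bar t_n$ grows as a power of $n$, so $\eta_n^0=b_n/L(t_n)=o(\bar\eta_n)$. By Lemmas 2 and 3(d), with probability arbitrarily close to 1 for large $n$, all the ratios $\Lambda(\eta)/\rho_n$ with $|\eta|\le\bar\eta_n$ lie in one compact set $J\subset(0,\infty)$. In particular, $J$ does not depend on $y$.

**Part (b).** Changing the sign of $Y$ if necessary, let $\theta>0$. Take $t_n=\rho_n^{1/(1+s+\beta)}$, so that $b_n=t_n^{1+s}$. Since $s<s_\beta\le1+\beta$, we have $t_n^{1+\beta}=o(n^{-1/3})$, and Lemma 4 applies. The inequality $s<s_\beta$ also gives $\nu_n=o(b_n)$. Hence $Z_n$ and $S_n(\eta_n)$ are $o_P(b_n)$.

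Uniformly over $\ell\in J$, $\Gamma(y,\ell)$ is bounded below by a positive constant for small $y$. It tends uniformly to $-\infty$ as $y\to\infty$, because (12) bounds $\kappa$ from above. By (13) and monotonicity, $\eta_n\asymp_P\eta_n^0=t_n^{1+s}/L(t_n)$, which is the stated rate. Taking $y=0$ gives $B_n\asymp_Pb_n$, and (14) gives the claim about $\Psi(Q_n)$.

**Part (c).** Take
$$t_n=\rho_n^{1/(1+s_\beta+\beta)}=n^{-\frac{2\beta-1}{3\beta(1+\beta)}}.$$
Then $b_n=t_n^{1+s_\beta}=\tau_n$, and $t_n^{1+\beta}=o(n^{-1/3})$ because $\beta>1$. Lemma 4 applies with $\theta=0$. For every real $y$,
$$S_n(y\eta_n^0)/\tau_n=Z_n/\tau_n-c_\beta\,\mathrm{sign}(y)|y|^\beta\{\Lambda(y\eta_n^0)/\rho_n\}^{1-\beta}+o_P(1).$$
Recall that $S_n(\eta_n)=o_P(\tau_n)$, and let $y>0$. By monotonicity:

- If $|\eta_n|\ge y\eta_n^0$, then $|Z_n|/\tau_n\ge c_\beta y^\beta(\max J)^{1-\beta}-o_P(1)$.
- If $|\eta_n|\le y\eta_n^0$, then $|Z_n|/\tau_n\le c_\beta y^\beta(\min J)^{1-\beta}+o_P(1)$.

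By Lemma 3(c), the first event has small probability for large $y$, and the second for small $y$. So $|\eta_n|\asymp_P\eta_n^0\asymp\rho_n/t_n$, which is the stated rate.

Finally, $y=0$ gives $B_n=O_P(\tau_n)$. Since $\|h\|_n^2\ge n^{-1}T_{(1)}^{-2\beta}$ and $T_{(1)}=O_P(\tau_n)$, we get $\epsilon_n=O_P(n\tau_n^{1+2\beta})=O_P(\tau_n^\beta)$. □

## 6 Targeting without loss of efficiency for other parameters

The damage in Corollary 2 is not forced by the score equation or by bounded variation. It comes from choosing the solution with the smallest empirical risk. We can instead change the fit only where there are too few treated observations to affect ordinary parameters.

**Theorem 4**

**Definitions:** *In the setting of Theorem 3, let $k=\lceil n^{1/3}\rceil$ and*
$$Q_n^\circ=Q_n+a_nI_{T_{(k)}},\qquad a_n=B_n/\langle h,I_{T_{(k)}}\rangle_n.$$

**Conclusion:** *For every $\beta>0$ and every $Q_0$, the fit $Q_n^\circ$ solves $\langle h,Y-Q_n^\circ\rangle_n=0$ and satisfies*
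$$\|Q_n^\circ\|_v\le C_n+o_P(1),\qquad\|Q_n^\circ-Q_0\|_0=O_P(n^{-1/3}),\qquad\Psi(Q_n^\circ)-\Psi(Q_0)=O_P(\nu_n).$$
*It is efficient for every ordinary parameter, and also for $\Psi$ if $\beta<1$.*

**Proof:** The score equation holds by construction. By Lemma 3(a), $T_{(k)}>\bar t_n$ with probability tending to 1, so the denominator of $a_n$ is at least $\bar t_n\{1+o_P(1)\}$. By (15), $a_n=o_P(1)$.

We have $\|I_{T_{(k)}}\|_n^2=\|I_{T_{(k)}}\|_*=k/n\sim\rho_n$. Hence $\|Q_n^\circ-Q_0\|_n^2$ and $\|Y-Q_n^\circ\|_*$ are $O_P(\rho_n)$. The claims follow from Lemma 1(b), (1), (7) and (14). □

## 7 Discussion

For a target with a finite efficiency bound, the constraint in the T-HAL-MLE either has no first order effect or biases every correlated ordinary parameter. In our weak positivity example, harm is possible exactly when the tail index of the weights lies strictly between $4/3$ and $4$. The harm is observable. By (8), it equals $\eta_n^\top\langle h,\tilde h\rangle_n$ to first order, and this number can be compared with the standard error of $\tilde\Psi(Q_n^*)$.

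Our results concern squared error loss and linear targets with a known representer. Condition (2) describes an undersmoothed fit and need not hold for the cross-validation selector. Theorem 1 holds in every dimension, whereas Theorems 3 and 4 are proved for one covariate, and we do not determine the exact order of $\eta_n$ on the boundary $s=s_\beta$. All statements are asymptotic. In Theorem 3(c) the exponent falls only slightly below $1/2$, while in Theorems 2 and 3(b) it comes arbitrarily close to $1/3$.

## References

D. Benkeser and M.J. van der Laan. The highly adaptive lasso estimator. *IEEE International Conference on Data Science and Advanced Analytics*, 689–696, 2016.

P.J. Bickel and Y. Ritov. Nonparametric estimators which can be "plugged-in". *Annals of Statistics*, 31:1033–1053, 2003.

T.T. Cai, Y. Fonseca, K. Hou, and H. Namkoong. C-Learner: Constrained learning for causal inference. arXiv:2405.09493, 2024.

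P.L. Davies and A. Kovac. Local extremes, runs, strings and multiresolution. *Annals of Statistics*, 29:1–65, 2001.

J. Dorn. How much weak overlap can doubly robust t-statistics handle? arXiv:2504.13273, 2025.

S. Khan and E. Tamer. Irregular identification, support conditions, and inverse weight estimation. *Econometrica*, 78:2021–2042, 2010.

X. Ma and J. Wang. Robust inference using inverse probability weighting. *Journal of the American Statistical Association*, 115:1851–1860, 2020.

E. Mammen and S. van de Geer. Locally adaptive regression splines. *Annals of Statistics*, 25:387–413, 1997.

N. Pimentel, A. Schuler, and M.J. van der Laan. Score-preserving targeted maximum likelihood estimation. arXiv:2502.00200, 2025.

H. Qiu, A. Luedtke, and M. Carone. Universal sieve-based strategies for efficient estimation using machine learning tools. *Bernoulli*, 27, 2021. arXiv:2003.01856.

M.J. van der Laan. A generally efficient targeted minimum loss based estimator based on the highly adaptive lasso. *International Journal of Biostatistics*, 13(2), 2017.

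M.J. van der Laan. Targeted highly adaptive lasso minimum loss estimation. Manuscript, Division of Biostatistics, UC Berkeley, December 2019.

M.J. van der Laan and S. Rose. Why machine learning cannot ignore maximum likelihood estimation. arXiv:2110.12112, 2021.

M.J. van der Laan and D.B. Rubin. Targeted maximum likelihood learning. *International Journal of Biostatistics*, 2(1), 2006.

M.J. van der Laan, D. Benkeser, and W. Cai. Efficient estimation of pathwise differentiable target parameters with the undersmoothed highly adaptive lasso. arXiv:1908.05607, 2019.

A.W. van der Vaart and J.A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

A.W. van der Vaart and J.A. Wellner. A local maximal inequality under uniform entropy. *Electronic Journal of Statistics*, 5:192–203, 2011.

M.J. Wainwright. *High-Dimensional Statistics*. Cambridge University Press, 2019.

## Appendix

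### A Empirical process bounds

**Proof of Lemma 1:** Under any probability measure, a grid of marginal quantiles covers $\{\phi_u\}$ in $L^2$ with $O(\gamma^{-2d})$ balls of radius $\gamma$. Covering numbers $O(\gamma^{-V})$ imply entropy $O(\gamma^{-2V/(V+2)})$ for the closed convex hull (van der Vaart and Wellner, 1996, Theorem 2.6.9). The variation ball therefore has uniform entropy $O(\gamma^{-2d/(d+1)})$. Its entropy integral up to $\delta$ is at most $\mathcal J(\delta)=K\delta^{1/(d+1)}$, and $n^{-1/2}\mathcal J(\rho_n^{1/2})=K\rho_n$.

(a) Let $M$ be the supremum of $|\langle\xi,f\rangle_n|$ over $\|f\|_v\le C$ and $\|f\|_n^2\le\rho_n$. Dudley's inequality, conditionally on the design, gives $EM=O(\rho_n)$. By scaling, every $f$ in the ball satisfies
$$|\langle\xi,f\rangle_n|\le M\max(1,\|f\|_n\rho_n^{-1/2})\le M+M^2/\rho_n+\tfrac14\|f\|_n^2.$$

(b) The Rademacher complexity localized at radius $\delta$ is at most a constant times $n^{-1/2}\mathcal J(\delta)\{1+\mathcal J(\delta)/(\delta^2\sqrt n)\}$ (van der Vaart and Wellner, 2011, Theorem 2.1). This is at most $\delta^2/C$ when $\delta^2$ is a large multiple of $\rho_n$. For a star-shaped class bounded by $C$, that inequality implies $\|f\|_0^2\le2\|f\|_n^2+\delta^2$ for all $f$, with probability at least $1-c\exp(-c'n\delta^2)$ (Wainwright, 2019, Theorem 14.1).

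(c) The class $\{Afe:\|e\|_v\le C\}$ has a finite uniform entropy integral and the square integrable envelope $CA|f|$, so it is Donsker. By (b), $\|e_n\|_0=o_P(1)$. Since $|e_n|\le C$, also $\|fe_n\|_0=o_P(1)$. Asymptotic equicontinuity gives the claim.

(d) This is the maximal inequality for a class with bounded uniform entropy integral and envelope $A|f_n|$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). □

**Proof of Lemma 2:** Divide $(1/2,1]$ into $2k$ equal intervals, where $k=\lceil Mn^{1/3}\rceil$. By Chernoff's bound, with probability tending to 1 each interval contains between $c_1n/k$ and $n/k$ treated points. Let $\bar f_j$ denote the average of $f$ over those in the $j$th interval.

We have $\xi=r_\eta+(Q_{n,\eta}-Q_0-\eta h)$. For $|\eta|\le1$, the function in parentheses has variation at most a constant $K_0$ on $[1/2,1]$. Each average of $r_\eta$ is at most $2k\Lambda(\eta)/c_1$ in absolute value. Hence
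$$\sum_{j=1}^k|\bar\xi_{2j}-\bar\xi_{2j-1}|\le K_0+4k^2\Lambda(\eta)/c_1.$$
Given the design, the differences on the left are independent, with second moments of order $k/n$ and fourth moments $O(k^2/n^2)$. So each has absolute mean at least $c_2(k/n)^{1/2}$, where $c_2$ does not depend on $M$. The sum has mean at least $c_2M^{3/2}$ and variance $O(k^2/n)=o(1)$. Choosing $M$ with $c_2M^{3/2}>K_0+2$ gives $\Lambda(\eta)\ge c_1/(4k^2)$ for all $|\eta|\le1$, with probability tending to 1. □

**Proof of Lemma 3:** With probability at least $1-\gamma^{1+\beta}$, no treated point has $T\le\gamma\tau_n$. On this event we may replace $h$ by $h'=hI(T>\gamma\tau_n)$.

(a) The first quantity is a binomial proportion whose expected count diverges. For the others, take $f=I_{t_n}$ or $f=t_n^\beta h_{t_n}$, so that $0\le f\le1$ and $\int f\ge t_n$. Then $\langle h',f\rangle_n$ has mean within $\gamma\tau_n$ of $\int f$, and variance at most $\gamma^{-\beta}\tau_n\int f$. Apply Chebyshev's inequality, and then let $\gamma\downarrow0$.

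(b) We have $\|h'\|_0^2/n\le L(\gamma\tau_n)/n=O(\nu_n^2)$ and $\tau_n=O(\nu_n)$. Use Lemma 1(d) for the first quantity and Chebyshev's inequality for the other two.

(c) The variable $Ah\xi$ is symmetric, and $P_0(|Ah\xi|>x)$ is a constant multiple of $x^{-(1+1/\beta)}$ for large $x$. By the stable central limit theorem, $\langle h,\xi\rangle_n/\tau_n$ has a nondegenerate symmetric stable limit (compare Ma and Wang, 2020). The term $\langle h_{t_n},\xi\rangle_n$ has variance $O(L(t_n)/n)=o(\tau_n^2)$.

(d) Let $e=Q_{n,\eta}-Q_0$ and $t=\bar t_n$. Since $|e|\le2C^u$ and $0\le h-h_t\le hI_t$,
$$|\eta\langle h,e\rangle_n|\le\tfrac14\|e\|_n^2+\eta^2\|h_t\|_n^2+2C^u|\eta|\langle h,I_t\rangle_n.$$
By (a), the last two terms are $O_P(t^2/L(t))=O_P(\rho_n)$, uniformly over $|\eta|\le K\bar\eta_n$. Insert this bound and Lemma 1(a) in (6). □

### B Behavior of the fit near the boundary

**Proof of Lemma 4:** The function $t^\beta L(t)$ is increasing, so $\eta\le y\bar\eta_n$. By Lemmas 2 and 3(d), $\ell_n=\Lambda(\eta)/\rho_n$ and $1/\ell_n$ are $O_P(1)$. For each fixed $U$, Kolmogorov's inequality gives
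$$\sup_{t\le Ut_n}|\langle\xi,I_t\rangle_n|=O_P\{(t_n^{1+\beta}/n)^{1/2}\}=o_P(\rho_n).\tag{16}$$

Every subsequence has a further subsequence along which (16) and Lemma 3(a), at all rational multiples of $t_n$, hold almost surely. Since $\Gamma$ is continuous in $\ell$, it suffices to prove (13) for a deterministic sequence of samples along which these limits hold and $\ell_n\to\ell\in(0,\infty)$.

**Rescaling.** Let $X_n(u)=\langle1,I_{ut_n}\rangle_n/t_n^{1+\beta}$ and $X(u)=u^{1+\beta}/(1+\beta)$. By monotonicity, locally uniformly in $u$,
$$X_n(u)\to X(u),\qquad\eta\langle h,I_{ut_n}\rangle_n/\rho_n\to zu.$$
The second limit uses $t^{1-\beta}/L(t)\to(1-1/\beta)_+$.

Define piecewise linear functions $F_n$ and $G_n$, with knots at $i/(nt_n^{1+\beta})$, by
$$F_n(X_n(u))=\frac{\langle Y+\eta h-Q_0(0+),I_{ut_n}\rangle_n}{\rho_n},\qquad G_n(X_n(u))=\frac{\langle Q_{n,\eta}-Q_0(0+),I_{ut_n}\rangle_n}{\rho_n}.$$
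Both vanish at 0, and $|F_n-G_n|\le\ell_n$. By (9), $G_n$ is convex on any interval where $G_n>F_n-\ell_n$, and concave on any interval where $G_n<F_n+\ell_n$.

Put $p(u)=zu^{-\beta}-\theta u^s$. By (16) and the assumption on $\omega$, $F_n\to F$ locally uniformly, where
$$F(X(u))=\int_0^up(x)x^\beta dx.$$
If $\theta=z=0$, then $F=0$, and we set $G=0$. Otherwise $p$ is strictly decreasing, and (12) says that $\int_0^\kappa\{p(x)-p(\kappa)\}x^\beta dx=\ell$. We then set
$$G(X(u))=\int_0^up(\max(x,\kappa))x^\beta dx.$$
This function is linear up to $X(\kappa)$ and equals $F-\ell$ afterwards. In both cases $G$ is concave and continuously differentiable, with $F-\ell\le G\le F$.

**Convergence of the fit.** We claim that, on bounded intervals, $G_n\to G$ uniformly and $|G_n(x)|\le Kx$ for some $K$ and all large $n$.

Let $a$ be a tangent line to $G$ plus the function $\gamma x$, where $\gamma>0$. Then $a(0)\ge0$, and $a-(F-\ell)$ is positive and at least $\gamma x$. Fix $x^*>2\ell/\gamma$. For large $n$, we have $a>F_n-\ell_n$ on $[0,x^*]$ and $a(x^*)>F_n(x^*)+\ell_n\ge G_n(x^*)$.

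Suppose that $G_n>a$ somewhere in $[0,x^*]$. On a maximal interval where this holds, $G_n$ is convex and agrees with $a$ at both ends, which is impossible. Thus $G_n\le a$ on $[0,x^*]$. Using finitely many tangents and letting $\gamma\downarrow0$, we get $G_n\le G+o(1)$ on bounded intervals. The tangent at 0 gives $G_n(x)\le Kx$.

If $F=0$, the same argument applies to $-G_n$, and the claim follows. Otherwise, on any bounded interval, $G_n\le F+o(1)<F_n+\ell_n$ for large $n$, so $G_n$ is concave there. For $x\ge X(\kappa)$ we have $G_n\ge F_n-\ell_n=G-o(1)$. For $x\le X(\kappa)$, concavity gives
$$G_n(x)\ge xG_n(X(\kappa))/X(\kappa)\ge G(x)-o(1)x.$$
This proves the claim.

Let $e=Q_{n,\eta}-Q_0$ and $E_n(u)=\langle e,I_{ut_n}\rangle_n/\rho_n$. The claim and the assumption on $\omega$ show that, uniformly on bounded intervals,
$$E_n(u)\to\int_0^u\bar e(x)x^\beta dx,\qquad|E_n(u)|\le K'X_n(u).$$
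Here $\bar e(x)=z\max(x,\kappa)^{-\beta}-\theta(\kappa^s-x^s)_+$, and $\bar e=0$ if $\theta=z=0$. The function $\bar e$ is integrable on $(0,\infty)$, since $z>0$ only if $\beta>1$.

**The score.** Fix an integer $U\ge1$ and put $t=Ut_n$. Since $Y-Q_{n,\eta}=\xi-e=r_\eta-\eta h$,
$$S_n(\eta)=\langle h-h_t,\xi\rangle_n-\langle h-h_t,e\rangle_n+\langle h_t,r_\eta\rangle_n-\eta\langle h_t,h\rangle_n.\tag{17}$$
We use the identity $h-h_t=\beta\int_0^tx^{-\beta-1}I_x\,dx$.

By (16), the first term of (17) is $Z_n+o(b_n)$. By (1), the third is at most $\ell_nU^{-\beta}b_n$ in absolute value. For the fourth, Lemma 3(a) gives $\eta\langle h_t,h\rangle_n/b_n\to yU^{-(\beta-1)_+}$. For the second,
$$\frac{\langle h-h_t,e\rangle_n}{b_n}=\beta\int_0^Uu^{-\beta-1}E_n(u)\,du\ \to\ \int_0^U\{1-(x/U)^\beta\}\bar e(x)\,dx.$$
To justify this limit near zero, note that the contribution of $(0,\gamma)$ is at most
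$$K'\beta\int_0^\gamma u^{-\beta-1}X_n(u)\,du\le K'\langle h,I_{\gamma t_n}\rangle_n/t_n\to K'\gamma.$$

Letting $n\to\infty$ and then $U\to\infty$ in (17), we obtain
$$\frac{S_n(\eta)-Z_n}{b_n}\to-\int_0^\infty\bar e-yI(\beta\le1).$$
If $\theta=z=0$, then either $\beta\le1$ or $y=0$, so this limit is $-y$. Otherwise
$$\int_0^\infty\bar e=y\kappa^{1-\beta}I(\beta>1)-\frac{\theta s}{1+s}\kappa^{1+s}.$$
In both cases the limit equals $\Gamma(y,\ell)$. □
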